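# The Minimax Cost of Using Only Pairwise Distances to Compare Brain Connectomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of brain connectomes are often compared with tests that use only the pairwise distances between observations, such as PERMANOVA, energy tests and graph-based tests. These tests are defined in every metric space, and it has been argued that such generality costs power. We determine the cost for two Riemannian normal samples of $p\times p$ positive definite matrices with the affine-invariant metric. Let $d$ be the dimension of the manifold, let $\sigma^2\lesssim 1/p$ bound the tangent variances, and let $n\lesssim d$ be the group size. The smallest detectable squared distance between the Fréchet means has order $\sigma^2\sqrt d/n$. For the best distance-based test it is larger by a factor of order $1+\sigma^2d$. The lower bound holds for every function of the distance matrix, and explicit tests attain both rates. When $\sigma^2$ has order $1/p$, a shift that a tangent-space test detects with a bounded number of subjects requires order $p$ subjects under any distance-based test. The loss is caused by curvature. It is absent in Euclidean space, and it is absent when the groups share a tangent covariance. We also show that distance-based tests attain the Euclidean rate on the powers of a Hadamard manifold if and only if the manifold is flat.

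## 1. Introduction

Large brain imaging studies recruit subjects at several sites. Before their data are pooled, one would like to know whether the connectomes from different sites differ systematically. A connectome is a point of $\mathrm{SPD}_p$, the set of $p\times p$ symmetric positive definite matrices, which is usually given the affine-invariant Riemannian metric (Pennec, Fillard and Ayache, 2006). This manifold has dimension $d=p(p+1)/2$. A parcellation with $116$ regions gives $d=6{,}786$, while a site contributes a few hundred subjects. The comparison therefore takes place in a curved space whose dimension exceeds the sample size.

A common response is to reduce the data to the matrix of pairwise distances. This reduction underlies PERMANOVA (Anderson, 2001), DISCO analysis (Rizzo and Székely, 2010), graph-based tests (Chen and Friedman, 2017), tests based on distance profiles (Dubey, Chen and Müller, 2024), and kernel tests whose kernel is a function of the distance. We call all such tests distance-based. They are established in connectomics (Shehzad et al., 2014), and Ryan et al. (2022) recommend applying them with the affine-invariant distance. They require nothing of the space except its metric.

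Escobar and Harezlak (2025) argued that generic methods lose power to methods built on the particular geometry of $\mathrm{SPD}_p$, and they suggested that this is a general principle. They compared a Riemannian version of Wilks' Lambda with Fréchet ANOVA (Dubey and Müller, 2019). For equal covariances and a shift of size $\theta$, they found non-centralities of orders $\theta^2$ and $\theta^4$. They also proved that $\mathrm{SPD}_p$ is not of negative type for $p\ge3$, which removes the usual justification of DISCO. These findings concern individual statistics. They leave open whether a better distance-based statistic would lose nothing.

Earlier theory does not answer this question. In Euclidean space the distance matrix determines the sample up to a rigid motion, and the distance-based statistic of Chen and Qin (2010) attains the minimax rate for a shift (Baraud, 2002). The closest negative results are those of Zhu and Shao (2021) and Chakraborty and Zhang (2021). They show that particular Euclidean statistics miss high-dimensional differences other than those in mean and total variance. Feragen, Lauze and Hauberg (2015) show that the squared distance of a curved manifold is not conditionally negative definite, but this does not bound the power of arbitrary tests. The asymptotic theory of tests for Fréchet means is mostly developed in fixed dimension (Bhattacharya and Patrangenaru, 2005; Pal, 2026). We know of no earlier lower bound that separates all distance-based tests from unrestricted tests in a location problem.

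This paper proves such a bound and shows that it is sharp. In the Riemannian normal model, restricting to distance-based tests multiplies the required sample size by a factor of order one plus the largest Fréchet variance in the model. The factor can have order $p$ even though the observed matrices are well conditioned. The principle of Escobar and Harezlak therefore holds for the whole class of distance-based tests. It does not hold in the regime that they studied, since with equal covariances a simple distance-based test is rate-optimal. The full loss appears once the covariances may differ by a relative amount of order $n^{-1/2}$.

Section 2 sets up the testing problem. Section 3 states the rates and the lower bounds. Section 4 gives the tests that attain them. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2. Distance-Based Tests on the Space of Connectomes

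### 2.1 The Riemannian normal model

Let $\mathbb S$ be the $d$-dimensional space of symmetric $p\times p$ matrices. We write $|A|$ for the Frobenius norm of a matrix and $\|A\|$ for its spectral norm. For operators and bilinear forms on $\mathbb S$, or on another Euclidean space, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the trace, Hilbert–Schmidt and operator norms. The affine-invariant distance is
$$\operatorname{dist}(X,Y)=|\log(X^{-1/2}YX^{-1/2})|.$$
Inversion and the congruences $X\mapsto GXG^T$ are isometries.

A Riemannian normal law is the image of a centered Gaussian law on a tangent space under the exponential map. The base point is its Fréchet mean. This is the form of the model used in the proofs of Escobar and Harezlak (2025). Any two such laws are those of
$$X=Ge^{A}G^T,\qquad Y=Ge^{Z/2}e^{B}e^{Z/2}G^T,\qquad A\sim N(0,\Gamma_1),\quad B\sim N(0,\Gamma_2),\tag{2.1}$$
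for some invertible $G$ and some $Z\in\mathbb S$. The distance between the two Fréchet means is $|Z|$. The operators $\Gamma_1$ and $\Gamma_2$ are the tangent covariances, identified by parallel transport.

We observe $n$ independent copies of $X$ and, independently, $n$ of $Y$. For $\sigma>0$ and $0\le h\le\infty$, the model $\mathcal P$ consists of the pairs (2.1) with
$$\Gamma_1,\Gamma_2\preceq\sigma^2I,\qquad \|\Gamma_1-\Gamma_2\|_2\le h,\qquad \|Z\|\le r.$$
Here $r$ is an absolute constant, fixed in Lemma A.1. The last condition allows shifts up to $|Z|=r\sqrt p$ and is needed only for the upper bounds. Singular covariances are allowed, but the rates are the same without them (Remark B.3).

We put $t=\sigma^2p$. When $t$ is bounded, the eigenvalues of $A$ and $B$ are bounded with high probability. For a sample covariance matrix computed from $T$ independent Gaussian time points, $t$ is $2p/T$ to first order.

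### 2.2 Tests and detection radii

Within $\mathcal P$ we test
$$H_0:\ Z=0,\ \Gamma_1=\Gamma_2\qquad\text{against}\qquad H_1(\theta):\ |Z|\ge\theta.$$
This null hypothesis is the one under which permutation tests are exact. The risk of a test is the sum of its largest Type I and Type II error probabilities.

**Definition 2.1.** A test is *distance-based* if it is a measurable, possibly randomized, function of the group labels and the $2n\times2n$ matrix of distances between the observations. The *detection radius* $\theta_{\rm all}$ is the infimum of the $\theta$ for which some test has risk at most $1/4$. The radius $\theta_{\rm dist}$ is defined in the same way with distance-based tests only.

A distance-based test may depend on $p$, $\sigma$ and $h$, and it need not be computable. Fréchet ANOVA is not distance-based in this sense, because computing a Fréchet mean requires points outside the sample.

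Throughout, $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Table 1 lists the main symbols.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $p$, $d$, $n$ | matrix size, dimension of the manifold, size of each group |
| $Z$; $\Gamma_1$, $\Gamma_2$ | shift between the means; tangent covariances |
| $\sigma^2$, $t=\sigma^2p$ | bound on the tangent variances, and its normalized form |
| $h$ | bound on the difference between the covariances |
| $\theta_{\rm all}$, $\theta_{\rm dist}$ | detection radii of all tests and of distance-based tests |

## 3. Minimax Theory

The source of the loss is visible in the expansion
$$\operatorname{dist}^2(e^A,e^B)=|A-B|^2+\tfrac1{12}|AB-BA|^2+\cdots.\tag{3.1}$$
Suppose that each site has a little extra variability in its own set of regions. The extra terms of two subjects from the same site do not commute, so curvature lengthens the distance between them. The extra terms of subjects from different sites commute, so their distance is not lengthened. A shift between the means lengthens only the distances between sites. For a shift of the right size, the two effects are equal.

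This equalizes the average squared distances. A test may use any other feature of the distance matrix, however. The main work is to show that the variability common to both sites hides all of these features at once.

### 3.1 The detection radii

**Theorem 3.1.** *There are absolute constants $t_0,c_0>0$ such that, for $\sigma^2p\le t_0$, $4\le n\le c_0d$ and $0\le h\le\infty$,*
$$\theta_{\rm all}^2\asymp\frac{\sigma^2\sqrt d}{n},\qquad\qquad \theta_{\rm dist}^2\asymp\frac{\sigma^2\sqrt d}{n}+\sqrt d\,\min\Big\{h^2,\frac{\sigma^4d}{n}\Big\}.$$

The theorem combines Propositions 3.3, 3.4, 4.1 and 4.2 with the inequality $\theta_{\rm dist}\ge\theta_{\rm all}$. Its hypotheses are assumed in those four propositions. Three cases follow by substitution.

**Corollary 3.2 (The cost of generality).** *Under the hypotheses of Theorem 3.1:*

1. *If $h=0$, then $\theta_{\rm dist}\asymp\theta_{\rm all}$.*
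2. *If $h^2\ge\sigma^4d/n$, then $\theta^2_{\rm dist}/\theta^2_{\rm all}\asymp1+\sigma^2d$.*
3. *If $h^2\ge\sigma^4d/n$ and $\sigma^2p=t_0$, then $\theta_{\rm all}^2\asymp1/n$ and $\theta_{\rm dist}^2\asymp p/n$.*

The quantity $\sigma^2d$ is the largest Fréchet variance in the model. Since $\|\sigma^2I\|_2=\sigma^2\sqrt d$, the condition on $h$ allows a relative difference of $n^{-1/2}$ between the covariances. In the third case $\theta_{\rm dist}^2\asymp\sigma^2d/n$, which is the squared error of a $d$-dimensional sample mean. Distance-based tests then lose the whole advantage that testing has over estimation in high dimension.

### 3.2 Lower bounds

**Proposition 3.3 (A shift hidden from the distance matrix).** *Let $h>0$. The model contains a null pair and a pair with*
$$|Z|^2\ge c\sqrt d\,\min\{h^2,\sigma^4d/n\}$$
*under which the laws of the distance matrix are within total variation distance $1/2$. In the second pair, the law of one group is the image of the law of the other under a congruence.*

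The proof is in Appendix B. It cannot rest on a normal approximation, since even a Euclidean Gram matrix is close to Gaussian in total variation only when $n^3\ll d$ (Jiang and Li, 2015; Bubeck et al., 2016). We instead bound the Fisher information of the distance matrix, using the integration by parts of Malliavin calculus (Nourdin and Peccati, 2012). This reaches the range $n\le c_0d$.

**Proposition 3.4 (Lower bound for all tests).** *For every $h$, $\theta_{\rm all}^2\ge c\,\sigma^2\sqrt d/n$.*

### 3.3 Other manifolds

Any amount of negative curvature supports the construction. Recall that a Hadamard manifold is complete, simply connected and nonpositively curved. Powers of such manifolds arise, for example, when a subject contributes one diffusion tensor per voxel.

**Theorem 3.5.** *Let $\mathcal M$ be a Hadamard manifold. On the Riemannian product $\mathcal M^m$, consider two Riemannian normal laws with tangent covariances at most $\sigma^2I$. Test their equality against the alternative that their means are at least $\theta$ apart. There is $c_{\mathcal M}>0$ such that the following holds for $\sigma\le c_{\mathcal M}$ and $4\le n\le c_{\mathcal M}m$.*

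1. *If $\mathcal M$ is flat, then $\theta_{\rm dist}^2\asymp\theta_{\rm all}^2\asymp\sigma^2\sqrt{m\dim\mathcal M}/n$.*
2. *If $\mathcal M$ is not flat, then $\theta_{\rm dist}^2\ge c_{\mathcal M}\,\sigma^4m/n$.*

For fixed $\sigma$, the second bound exceeds the Euclidean rate by a factor of order $\sqrt m$. The proof is in Appendix B.

## 4. Tests That Attain the Rates

### 4.1 A tangent-space test

Take three disjoint parts of size $\lfloor n/3\rfloor$ from each group. Let $\hat C$ be the Fréchet mean of the first part of the first group. For $l=2,3$, let $D_l$ be the average of the Riemannian logarithms $\log_{\hat C}Y_i$ over part $l$, minus the corresponding average of the $\log_{\hat C}X_i$. Put $T=\langle D_2,D_3\rangle_{\hat C}$.

**Proposition 4.1.** *For a suitable absolute constant $K$, the test that rejects when $T>Kt/n$ has risk at most $1/4$ whenever $\theta^2\ge C\sigma^2\sqrt d/n$.*

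### 4.2 A distance-based test

Split each group into two halves. A *unit* is either one observation or a pair of observations. Form $m$ disjoint units in each half, with $m=\lfloor n/2\rfloor$ or $m=\lfloor n/4\rfloor$ accordingly. Call them $\mathbf X_i,\mathbf X_j'$ in the first group and $\mathbf Y_i,\mathbf Y_j'$ in the second. For a symmetric kernel $k$ on units, put
$$U(k)=\frac1{m^2}\sum_{i,j=1}^m\big[k(\mathbf X_i,\mathbf X_j')+k(\mathbf Y_i,\mathbf Y_j')-k(\mathbf X_i,\mathbf Y_j')-k(\mathbf Y_i,\mathbf X_j')\big].$$
Let $U_1$ use single observations and $k=-\operatorname{dist}^2$. Let $U_2$ use pairs and $k=b^2$, where
$$b\big((x_1,x_2),(y_1,y_2)\big)=\sum_{i,j=1}^2(-1)^{i+j}\operatorname{dist}^2(x_i,y_j).$$

**Proposition 4.2.** *For a suitable absolute constant $K$, the test that rejects when $U_1>Kt/n$ or $U_2>Kt^2/n$ has risk at most $1/4$ whenever*
$$\theta^2\ge C\Big(\frac{\sigma^2\sqrt d}{n}+\sqrt d\,\min\Big\{h^2,\frac{\sigma^4d}n\Big\}\Big).$$

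In Euclidean space, $T$ and $U_1$ are split-sample forms of the statistic of Chen and Qin (2010), and $U_2$ is a form of the covariance statistic of Li and Chen (2012). On $\mathrm{SPD}_p$ the statistic $U_2$ helps to detect a difference in location. We show that curvature can hide a shift from $U_1$ only if $\|\Gamma_1-\Gamma_2\|_2^2\ge c|Z|^2/p$, and that $U_2$ then responds. Both propositions are proved in Appendix C.

## 5. Discussion

We asked how much power is lost when two samples of connectomes are reduced to their pairwise distances. In the model studied here, the loss in sample size is a factor of order $1+\sigma^2d$. It belongs to the distance matrix itself, so no choice of kernel, graph or calibration can remove it. The tangent vectors at one estimated mean retain enough information to attain the optimal rate.

This bears on the evaluation of harmonization procedures. The site effect in Proposition 3.3 is a congruence, that is, a linear transformation of the regional signals. No distance-based test detects it reliably, although it can be far above the detection radius of a tangent-space test. A nonsignificant distance-based test is therefore limited evidence that a site effect has been removed.

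The results have limitations. The constants were not optimized, and we make no numerical claim about a particular cohort. The critical values in Section 4 depend on $\sigma$. We have not determined the rates for $n>c_0d$, for large $\sigma^2p$, or for covariances whose eigenvalues are all comparable to $\sigma^2$. Theorem 3.5 does not determine $\theta_{\rm all}$ on a general curved product.

## Appendix A. Supporting lemmas

The constants are chosen in the order $r$, $t_0$, $c_0$, each sufficiently small. Since $4\le c_0d$, we may assume that $p$ is large. Note that $\sigma^2\sqrt d\asymp t$. For a tuple of matrices, $|\cdot|$ is the joint Frobenius norm and $\|\cdot\|$ is the largest spectral norm.

We use the following standard facts about $x\sim N(0,\Gamma)$ with $\Gamma\preceq\sigma^2I$ (Bogachev, 1998; Nourdin and Peccati, 2012).

**(G1)** We have $\operatorname{Var}f\le\sigma^2\mathbb E|\nabla f|^2$ and $\mathbb E(f-\mathbb Ef)^4\le C\sigma^4\mathbb E|\nabla f|^4$. In particular, an $\ell$-Lipschitz vector function of $x$ has covariance at most $\sigma^2\ell^2I$. A real $\ell$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/(2\sigma^2\ell^2)}$.

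**(G2)** If $\Gamma=\sigma^2I$, the divergence $\delta(V)=\langle x,V\rangle/\sigma^2-\operatorname{div}V$ of a Lipschitz vector field satisfies
$$\mathbb E\langle\nabla f,V\rangle=\mathbb Ef\delta(V),\qquad \mathbb E\delta(V)^2\le\sigma^{-2}\mathbb E|V|^2+\mathbb E\|DV\|_2^2.$$

**(G3)** Along a segment of covariances with direction $\Delta$, the derivative of $\mathbb Ef$ is $\frac12\mathbb E\langle\Delta,\nabla^2f\rangle$.

A standard Gaussian vector $\Xi$ in $\mathbb S$ satisfies $\mathbb E\|\Xi\|^6\le Cp^3$. The singular values of a $k\times N$ standard Gaussian matrix, $N\le k$, lie within $\sqrt N+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

Let $\mathcal E$ be the event that all $2n$ sampled matrices $A_i,B_i$ have spectral norm at most $r$. Jensen's inequality gives $\mathbb E\|A\|\le\sigma\mathbb E\|\Xi\|\le C\sqrt t$, and likewise for $B$. By (G1),
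$$\mathbb P(\mathcal E^c)\le2p^2e^{-r^2p/(8t_0)}\le0.01.$$
The first lemma extends the distance and the logarithm beyond $\mathcal E$, with bounds that do not depend on $p$. Put $\eta=1/20$.

**Lemma A.1 (Smooth extension).** *There is an absolute $r\in(0,1)$ such that, for every $p$, there are smooth maps $R:\mathbb S^3\to\mathbb S$ and $\rho:\mathbb S^3\to\mathbb R$ with the following properties. Write*
$$L(A,B,Z)=B+Z-A+R(A,B,Z),\qquad\kappa(A,B,Z)=|B+Z-A|^2+\rho(A,B,Z).$$

*(a) If $\|A\|,\|B\|,\|Z\|\le r$, then $L=\log(e^{-A/2}e^{Z/2}e^Be^{Z/2}e^{-A/2})$ and $\kappa=\operatorname{dist}^2(e^A,e^{Z/2}e^Be^{Z/2})$.*

*(b) The map $R$ is odd, $\rho$ is even, and $\rho(A,B,Z)=\rho(B,A,-Z)$.*

*(c) The map $R$ is $\eta$-Lipschitz and $\|D^2\rho\|_\infty\le\eta$. For $f=\rho$ or $f=\kappa$, and for $2\le k\le6$,*
$$|D^kf[V_1,\dots,V_k]|\le C\,|V_1|\,|V_2|\,\|V_3\|\cdots\|V_k\|.\tag{A.1}$$

*(d) If $a,a'$ are independent $N(0,\tau^2I)$ vectors in $\mathbb S$, $p\ge2$ and $\tau^2p\le t_0$, then*
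$$\mathbb E\rho(a,a',0)\asymp\tau^4p^3,\qquad\operatorname{Var}\rho(a,a',0)\le C\tau^8p^4.$$

*Proof.* Let $L_0$ be the logarithm in (a). It is odd, because the product of exponentials is palindromic. Expanding the exponentials and the logarithm gives
$$L_0=B+Z-A+R_0,\qquad|L_0|^2=|B+Z-A|^2+\rho_0,$$
with $R_0=\sum b_ww$ and $\rho_0=\sum c_w\operatorname{tr}w$. The sums run over words $w$ in $A,B,Z$, of length at least $3$ for $R_0$ and of even length at least $4$ for $\rho_0$. The coefficients do not depend on $p$. Comparison with the series of $-\log(2-e^{3x})$ shows that the coefficients of the words of length $m$ have absolute sum at most $C^m$.

Fix an odd $\varphi_0\in C_c^\infty(\mathbb R)$ equal to the identity on $[-1,1]$, and put $\varphi(x)=r\varphi_0(x/r)$. Define $R$ and $\rho$ by evaluating $R_0$ and $\rho_0$ at $(\varphi(A),\varphi(B),\varphi(Z))$. Then (a) holds, and (b) follows from the same symmetries of $R_0$ and $\rho_0$.

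Write $\varphi(A)$ as a Fourier integral of the unitary matrices $e^{iuA/r}$, and differentiate by Duhamel's formula. This expresses $D^k\varphi(A)[V_1,\dots,V_k]$ as an integral, of total mass at most $C_kr^{1-k}$, of products
$$U_0V_{\pi(1)}U_1\cdots V_{\pi(k)}U_k,$$
with the $U_j$ unitary and $\pi$ a permutation. For $k\le6$, the $k$th derivative of a word of length $m$ then has the same form, with mass at most $m^kC^mr^{m-k}$. For $k\ge2$, Hölder's inequality bounds the trace of each product by $|V_1||V_2|\|V_3\|\cdots\|V_k\|$. Summing over $m$ gives (A.1) for $\rho$ with constant $Cr^{4-k}$, provided $r$ is small. In the same way $|DR[V]|\le Cr^2|V|$. Choosing $Cr^2\le\eta$ proves (c).

For (d), put $s=\max(\|a\|,\|a'\|)$. By the Baker–Campbell–Hausdorff formula, the quartic term of $\rho_0(\cdot,\cdot,0)$ is the one displayed in (3.1). Hence
$$\big|\rho(a,a',0)-\tfrac1{12}|aa'-a'a|^2\big|\le Cps^6,\qquad|\nabla\rho(a,a',0)|\le C\sqrt p\,s^3.$$
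For $s\le r$ these bounds follow from the series. For $s>r$ they follow from the global bounds $|\rho|\le Cp$ and $|\nabla\rho|\le C\sqrt p$. Diagonalizing $a$ gives
$$\mathbb E|aa'-a'a|^2=\tau^2\,\mathbb E\big[p|a|^2-(\operatorname{tr}a)^2\big]=\tfrac12\tau^4p(p-1)(p+2).$$
Since $\mathbb Es^6\le C(\tau^2p)^3$, the estimate of the mean follows for small $t_0$. The variance bound follows from (G1). ∎

**Lemma A.2 (Bilinear forms).** *(a) Every bilinear form $\beta$ on $\mathbb S$ satisfies*
$$\|\beta\|_2\le C\sqrt p\sup_{|V|\le1,\ \|W\|\le1}|\beta(V,W)|,\qquad\|\beta\|_1\le Cp\sup_{\|V\|\le1,\ \|W\|\le1}|\beta(V,W)|.$$

*(b) Let $\mathcal B$ be a bilinear form on symmetric operators. Suppose that $|\mathcal B(\Sigma,\Sigma')|$ is at most $M\|\Sigma\|_1\|\Sigma'\|_\infty$ and at most $M\|\Sigma\|_\infty\|\Sigma'\|_1$. Then $|\mathcal B(\Delta,\Delta)|\le M\|\Delta\|_2^2$.*

*Proof.* For (a), use $\|\beta\|_2^2=\mathbb E|\beta(\cdot,\Xi)|^2$ and $\|\beta\|_1=\max_O\mathbb E\beta(\Xi,O\Xi)$, where $O$ ranges over the orthogonal maps of $\mathbb S$. Both $\Xi$ and $O\Xi$ are standard Gaussian.

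For (b), write $\Delta=\sum\lambda_iP_i$ with mutually orthogonal rank-one projections $P_i$. Testing against $\sum\pm P_j$ shows that the matrix $\mathcal B(P_i,P_j)$ has absolute row and column sums at most $M$. By Schur's test its operator norm is at most $M$. ∎

## Appendix B. Proofs of the lower bounds

### Fisher information of a random distance matrix

In the next two lemmas, $\kappa(x,y)=|x-y|^2+\rho(x,y)$ is a function on $\mathbb R^k\times\mathbb R^k$. We assume that $\rho$ is smooth, even and symmetric, and that
$$\|D^2\rho\|_\infty\le\eta,\qquad\|D^3\rho[V,\cdot,\cdot]\|_2\le|V|/\sigma.\tag{B.1}$$
Let $x_1,\dots,x_N$ be independent $N(0,\sigma^2I)$ vectors, and put $\bar\kappa(y)=\mathbb E\kappa(y,x_1)$. Define a vector $F=(F_{ij})_{i\le j}$ by
$$F_{ii}=\bar\kappa(x_i),\qquad F_{ij}=\kappa(x_i,x_j)-\bar\kappa(x_i)-\bar\kappa(x_j)\quad(i<j).$$
Thus $\kappa(x_i,x_j)=F_{ij}+F_{ii}+F_{jj}$. Put $\nu=\sigma^2\sqrt k$.

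**Lemma B.1 (Score of the distance matrix).** *There is an absolute $c_1>0$ such that the following holds for $2\le N\le c_1k$. There are a function $\chi\in[0,1]$ and a vector function $\xi$ of $x=(x_1,\dots,x_N)$ such that*
$$\mathbb E\chi\ge0.99,\qquad\mathbb E\xi\xi^T\preceq C\nu^{-2}I,\qquad\mathbb E[\chi\nabla f(F)]=\mathbb E[f(F)\xi]\quad\text{for all }f\in C_c^\infty.$$

*Proof.* We first find a set on which the derivatives of $F$ are controlled. Let $W_i$ be the $k\times N$ matrix with columns $\nabla_{x_i}F_{ij}$, where $F_{ji}=F_{ij}$. These columns are
$$2x_i+e_{ii}\quad(j=i),\qquad-2x_j+e_{ij}\quad(j\ne i).$$
Here $e_{ii}=\mathbb E_y\nabla_1\rho(x_i,y)$ with $y\sim N(0,\sigma^2I)$, and $e_{ij}=\nabla_1\rho(x_i,x_j)-e_{ii}$. Since $\rho$ is even, $e_{ii}$ vanishes at $x_i=0$, so $|e_{ii}|\le\eta|x_i|$. For $j\ne i$, put $Q_{ij}=\nabla_{x_i}^2F_{ij}$.

Suppose that the $y_j$ are centered $\ell$-Lipschitz vector functions of the respective $x_j$. For a unit vector $\alpha$, the function $|\sum\alpha_jy_j|$ is $\ell$-Lipschitz. By (G1) its mean is at most $\ell\sigma\sqrt k$. Concentration and a $1/2$-net with at most $5^N$ points show that
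$$\Big|\sum_j\alpha_jy_j\Big|\le4\ell\sigma\sqrt k\,|\alpha|\quad\text{for all }\alpha,$$
except with probability $5^Ne^{-k/2}$.

Conditionally on $x_i$, this applies to $(e_{ij})_{j\ne i}$ with $\ell=\eta$. By (B.1) it also applies to $(Q_{ij})_{j\ne i}$ in the Hilbert–Schmidt norm, with $\ell=1/\sigma$. In addition, the singular values of the matrix with columns $x_j$ lie between $\frac34\sigma\sqrt k$ and $\frac54\sigma\sqrt k$, except with probability $2e^{-ck}$. Let $\Omega$ be the compact set on which all these bounds hold for every $i$. For small $c_1$ we have $\mathbb P(\Omega)\ge0.99$. On $\Omega$, the smallest singular value of $W_i$ is at least
$$\big(\tfrac32-4\eta-\tfrac54\eta\big)\sigma\sqrt k\ge1.2\,\sigma\sqrt k.$$

Moving $x$ by at most $\sigma$ changes each column of $W_i$ by at most $C\sigma$ and each $Q_{ij}$ by at most $2$. Since $N\le c_1k$, on the $\sigma$-neighborhood of $\Omega$ we have
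$$|W_i\alpha|\ge\sigma\sqrt k\,|\alpha|,\qquad\Big\|\sum_{j\ne i}\alpha_jQ_{ij}\Big\|_2\le5\sqrt k\,|\alpha|.\tag{B.2}$$
Put $\chi=(1-\inf_{y\in\Omega}|x-y|/\sigma)_+$. The following estimates hold on the support of $\chi$.

Let $J=DF$. For an array $a=(a_{ij})_{i\le j}$, extended symmetrically, the $i$th block of $J^Ta$ is $W_i(a_{ij})_j$. Hence $|J^Ta|\ge\sigma\sqrt k\,|a|$.

Next consider $\sum_{i\le j}a_{ij}D^2F_{ij}$. Its off-diagonal blocks are $a_{ij}\nabla_1\nabla_2\kappa(x_i,x_j)$. Its diagonal blocks are $a_{ii}\nabla^2\bar\kappa(x_i)+\sum_{j\ne i}a_{ij}Q_{ij}$. Each $D^2F_{ij}$ has bounded operator norm and involves only $x_i$ and $x_j$. Together with (B.2), these facts give, for every $V\in(\mathbb R^k)^N$,
$$\Big\|\sum_{i\le j}a_{ij}D^2F_{ij}\Big\|_2\le C\sqrt k\,|a|,\qquad\sum_{i\le j}|D^2F_{ij}V|^2\le CN|V|^2.\tag{B.3}$$

Fix an array $u$. Put $J^+=J^T(JJ^T)^{-1}$, $a=(JJ^T)^{-1}u$ and $V=J^+u$. Then
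$$JV=u,\qquad\|J^+\|_\infty\le\frac1{\sigma\sqrt k},\qquad|a|\le\frac{|u|}{\sigma^2k}.$$
In any coordinate direction,
$$\partial V=(I-J^+J)(\partial J)^Ta-J^+(\partial J)V.$$
The operator $I-J^+J$ is an orthogonal projection. Summing squares over the coordinates and using (B.3),
$$\|DV\|_2\le C\sqrt k\,|a|+\frac{C\sqrt N}{\sigma\sqrt k}|V|\le\frac{C|u|}\nu.$$

Define $\xi$ by $\langle\xi,u\rangle=\delta(\chi V)$. Since $|V|/\sigma\le|u|/\nu$ and $|\nabla\chi|\le1/\sigma$, fact (G2) gives $\mathbb E\langle\xi,u\rangle^2\le C|u|^2/\nu^2$. It also gives
$$\mathbb E\,\chi\langle\nabla f(F),u\rangle=\mathbb E\langle\nabla(f\circ F),\chi V\rangle=\mathbb Ef(F)\langle\xi,u\rangle.\qquad∎$$

Two independent copies of $F$ allow two integrations by parts. This is enough to hide a small Gram matrix.

**Lemma B.2 (Masking).** *Assume $2\le N\le c_1k$, and let $F'$ be an independent copy of $F$. Let $a_1,\dots,a_N$ be independent $N(0,\tau^2I)$ vectors in $\mathbb R^{k'}$, with $k'\le2k$, independent of $F$ and $F'$. Let $\mathcal I$ be any set of pairs $i<j$. Let $S_1$ have entries $|a_i|^2-k'\tau^2$ on the diagonal, $-2\langle a_i,a_j\rangle$ on $\mathcal I$, and zero elsewhere. Let $S_2$ be any integrable array that is a function of the $a_i$. Then*
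$$\operatorname{TV}(F+F'+S_1+S_2,\ F+F')\le0.02+\frac{CN\tau^4}{\sigma^4}+\frac{C\,\mathbb E|S_2|}{\nu}.$$

*Proof.* Take $f\in C_c^\infty$ with $|f|\le1$, and put $g(u)=\mathbb E[\chi\chi'f(F+F'+u)]$. Removing the cutoffs changes $g$ by at most $0.02$. It therefore suffices to bound $\mathbb Eg(S_1+S_2)-g(0)$.

By Lemma B.1, $\nabla g=\mathbb E[\chi'f\xi]$ and $\nabla^2g=\mathbb E[f\xi\xi'^T]$. By independence, $\mathbb E(\xi^TM\xi')^2\le C\nu^{-4}\|M\|_2^2$ for every matrix $M$. Thus
$$|\nabla g|\le C/\nu,\qquad\|\nabla^2g\|_2\le C/\nu^2.$$
The first bound removes $S_2$ at a cost of $C\,\mathbb E|S_2|/\nu$.

Each entry of $S_1$ is a centered quadratic form in $(a_1,\dots,a_N)$. It therefore equals $\tau^2/2$ times the Gaussian divergence of its gradient. With $J_1=DS_1$, fact (G2) gives
$$\frac d{d\lambda}\mathbb Eg(\lambda S_1)=\frac{\lambda\tau^2}2\,\mathbb E\big\langle\nabla^2g(\lambda S_1),J_1J_1^T\big\rangle.$$
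The norm $\|J_1\|_\infty$ is at most $C$ times the operator norm of the matrix with columns $a_i$. Hence $\mathbb E\|J_1\|_\infty^2\le C\tau^2k$. Since $J_1$ has at most $N^2$ rows, $\|J_1J_1^T\|_2\le N\|J_1\|_\infty^2$. For $0\le\lambda\le1$, the derivative is therefore at most $CN\tau^4k/\nu^2=CN\tau^4/\sigma^4$ in absolute value. ∎

### Proof of Proposition 3.3

Put $q=\lfloor p/5\rfloor$, $k=q(q+1)/2$ and $N=2n$. Then $N\le c_1k$ for small $c_0$. Take $\kappa$ and $\rho$ from Lemma A.1, for $q\times q$ matrices and $Z=0$. By (A.1) and Lemma A.2(a), $\|D^3\rho[V,\cdot,\cdot]\|_2\le C\sqrt q\,|V|$. Hence (B.1) holds for small $t_0$.

For a small absolute $c_2$, put
$$\tau^4=c_2\min\{\sigma^4/n,\ h^2/d\}.$$
For $i\le N$, take independent symmetric $q\times q$ matrices $x_i,x_i'\sim N(0,\sigma^2I)$ and $a_i\sim N(0,\tau^2I)$. Put $\theta^2=\mathbb E\rho(a_1,a_2)$. By Lemma A.1(d),
$$\theta^2\asymp\tau^4q^3\asymp\sqrt d\,\min\{h^2,\sigma^4d/n\}.$$

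The observations have five diagonal blocks of size $q$, followed by an identity block of size $p-5q$ that we omit. Under the null pair, every observation is
$$\operatorname{diag}\big(e^{x_i},\,e^{x_i'},\,e^{a_i},\,I,\,I\big).$$
Under the alternative, the first group is unchanged and the second consists of the matrices
$$\operatorname{diag}\big(e^{x_i},\,e^{x_i'},\,I,\,e^{a_i},\,e^{\theta/\sqrt q}I\big).$$
The second law is the image of the first under a congruence that exchanges two blocks and rescales a third. We have $|Z|=\theta$, $\|Z\|\le Ct_0\le r$, $\tau\le\sigma$ and $\|\Gamma_1-\Gamma_2\|_2^2=2k\tau^4\le h^2$. Both pairs therefore belong to $\mathcal P$.

Under the null, let $\mathcal I$ contain all pairs $i<j$. Under the alternative, let it contain the pairs within a group. Squared distances add over blocks. On $\mathcal E$, the squared distance between observations $i$ and $j$ is therefore
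$$\kappa(x_i,x_j)+\kappa(x_i',x_j')+|a_i|^2+|a_j|^2+\theta^2+\mathbf 1_{\mathcal I}(i,j)\big[-2\langle a_i,a_j\rangle+\rho(a_i,a_j)-\theta^2\big].$$

Let $S_2$ have entries $\rho(a_i,a_j)-\theta^2$ on $\mathcal I$ and zero elsewhere. Under both hypotheses, the displayed array is the same affine function of $F+F'+S_1+S_2$. By Lemma A.1(d),
$$\frac{\mathbb E|S_2|}{\nu}\le\frac{CN\tau^4q^2}{\sigma^2q}\le\frac{CN\tau^4}{\sigma^4}.$$
Apply Lemma B.2 under each hypothesis and account for $\mathcal E^c$. The two laws of the distance matrix are within total variation distance $2(0.01+0.02+Cc_2)$, which is at most $1/2$. Every distance-based test consequently has risk at least $1/2$. ∎

**Remark B.3.** The covariances can be made positive definite. In both groups, add independent $N(0,\varepsilon^2)$ noise to every tangent coordinate outside the first two blocks. For small $\varepsilon$ the pairs remain in $\mathcal P$. Conditionally on the other variables, the squared distances are analytic functions of $(x,x')$ that converge locally in $C^1$ as $\varepsilon\to0$. By the proof of Lemma B.1, the limit has a surjective differential on a set of positive measure, and hence almost everywhere. A local change of variables then shows that the laws converge in total variation.

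### Proof of Theorem 3.5

A flat Hadamard manifold is Euclidean. There $U_1$ is twice the inner product of two independent differences of sample means, and Chebyshev's inequality gives the upper bound. For the lower bound, testing $\mu=0$ from an observation $N(\mu,\varepsilon^2I_D)$ requires $|\mu|^2\ge c\,\varepsilon^2\sqrt D$ (Baraud, 2002). Take $\varepsilon^2=\sigma^2/n$ and $D=m\dim\mathcal M$.

If $\mathcal M$ is not flat, some plane $\Pi\subset T_o\mathcal M$ has sectional curvature $-\omega<0$. For $a,a'\in\Pi$, put
$$\rho_{\mathcal M}(a,a')=\operatorname{dist}^2(\exp_oa,\exp_oa')-|a-a'|^2.$$
Nonpositive curvature and the triangle inequality give $0\le\rho_{\mathcal M}\le4|a||a'|$. Near the origin, $\rho_{\mathcal M}=\frac\omega3|a\wedge a'|^2+O((|a|+|a'|)^5)$. For independent $N(0,\tau^2I)$ vectors in $\Pi$ and small $\tau$, it follows that $\mathbb E\rho_{\mathcal M}\ge c\tau^4$ and $\mathbb E\rho_{\mathcal M}^2\le C\tau^8$. In this proof the constants may depend on $\mathcal M$.

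Repeat the preceding construction with five blocks of $q=\lfloor m/5\rfloor$ factors. In the first two blocks, each factor varies along a fixed geodesic with variance $\sigma^2$. These blocks are copies of $\mathbb R^q$, so (B.1) holds with $k=q$ and $\rho=0$. In the third or fourth block, use $a_i\sim N(0,\tau^2I)$ in $\Pi^q$, so that $k'=2q$. In the fifth block, move the second group by the distance $\theta$, where $\theta^2=q\,\mathbb E\rho_{\mathcal M}$.

Now $\mathbb E|S_2|\le CN\sqrt q\,\tau^4$ and $\nu=\sigma^2\sqrt q$. With $\tau^4=c_2\sigma^4/n$ and $\sigma\le1$, Lemma B.2 again bounds the total variation distance by $1/2$. Finally, $\theta^2\ge c\,\sigma^4m/n$. ∎

### Proof of Proposition 3.4

Take $G=I$ and $\Gamma_1=\Gamma_2=\sigma^2I$. We move the second group by a random congruence.

The density $\phi$ of $e^A$ with respect to the Riemannian volume is proportional to $\exp(-|A|^2/(2\sigma^2)-j(A))$. Here
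$$j(A)=\sum_{\alpha<\beta}f(\lambda_\alpha-\lambda_\beta),\qquad f(x)=\log\frac{\sinh(x/2)}{x/2},$$
is the log-Jacobian of the exponential map, and the $\lambda_\alpha$ are the eigenvalues of $A$. We have $j(A)=\frac12\operatorname{tr}f(\operatorname{ad}_A)$, $|f''|\le1/12$ and $\|\operatorname{ad}_V\|_2^2\le2p|V|^2$. Hence $\|\nabla^2j\|_\infty\le p/12$. The field $\xi(A)=-A/\sigma^2-\nabla j(A)$ is therefore odd and $2/\sigma^2$-Lipschitz. By (G1) and (G2),
$$\mathbb E\xi=0,\qquad\operatorname{Cov}\xi\preceq4\sigma^{-2}I,\qquad\mathbb E\delta(\xi)^2\le8d/\sigma^4.\tag{B.4}$$

Let $(E_\alpha)$ be an orthonormal basis of $\mathbb S$, and let $\mathcal V_\alpha$ generate the flow $X\mapsto e^{\varepsilon E_\alpha/2}Xe^{\varepsilon E_\alpha/2}$. The density $\phi$ depends only on eigenvalues. Its values along this flow therefore equal its values along the geodesic $X^{1/2}e^{\varepsilon E_\alpha}X^{1/2}$. Thus $\sum\mathcal V_\alpha^2\phi$ is the Laplace–Beltrami operator applied to $\phi$. On functions of the eigenvalues, that operator is $e^{-j}\operatorname{div}(e^j\nabla\,\cdot\,)$ in the coordinate $A$. At $X=e^A$ we obtain
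$$\frac{\mathcal V_\alpha\phi}\phi=\langle E_\alpha,\xi\rangle,\qquad\sum_\alpha\frac{\mathcal V_\alpha^2\phi}\phi=-\delta(\xi).$$

Put $u=\phi^{\otimes n}$ and $\mathcal A=\sum_\alpha(\sum_i\mathcal V_\alpha^{(i)})^2$, where $\mathcal V^{(i)}_\alpha$ acts on observation $i$. Then
$$\frac{\mathcal Au}u=-\sum_i\delta(\xi)(A_i)+\sum_{i\ne l}\langle\xi(A_i),\xi(A_l)\rangle.$$
The terms of the last sum with $i<l$ are uncorrelated. By (B.4), $\int|\mathcal Au|\le Cn\sqrt d/\sigma^2$.

Let $g_s$ solve the Stratonovich equation $dg=\frac12g\circ dW$ with $g_0=I$, where $W$ is a standard Brownian motion in $\mathbb S$. Apply the congruence by $g_s$ to the whole second group. Given $g_s$, this group is Riemannian normal with mean $g_sg_s^T$ and covariance $\sigma^2I$. Its unconditional density is $u_s(y)=\mathbb Eu(g_s^{-1}\cdot y)$. Itô's formula gives $\partial_su_s=\frac12\mathbb E(\mathcal Au)(g_s^{-1}\cdot y)$. Congruences preserve volume, so
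$$\int|u_s-u|\le Csn\sqrt d/\sigma^2.$$
Choose $s=c\,\sigma^2/(n\sqrt d)$ so that the right side is at most $1/2$. For small $t_0$ we have $4sd\le r^2$.

The process $gg^T$ is a Brownian motion on $\mathrm{SPD}_p$. Let $\varrho$ be its distance from $I$. The Hessian of $\varrho^2/2$ has eigenvalues of the form $x\coth x$ with $0\le x\le\varrho$. While $\varrho^2\le4sd$, the drift of $\varrho^2$ therefore lies in $[d,2d]$, and its martingale part has quadratic variation at most $16s^2d$ up to time $s$. By Doob's inequality, the stopped martingale stays within $sd/2$ of zero with probability at least $1-64/d$. On this event,
$$sd/2\le\varrho_s^2\le 5sd/2\le r^2.$$
The resulting pair then belongs to $\mathcal P$ and satisfies $|Z|^2\ge sd/2\asymp\sigma^2\sqrt d/n$. At this separation, every test has risk at least $1-1/4-64/d>1/4$. ∎

## Appendix C. Proofs of the upper bounds

All the statistics are invariant under congruence, so we take $G=I$. We replace logarithms and squared distances by $L$ and $\kappa$. This changes nothing on $\mathcal E$ and adds at most $0.01$ to each error probability. In this appendix $\theta=|Z|$ and $\Delta=\Gamma_2-\Gamma_1$.

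### Proof of Proposition 4.1

Let $e^a$ be the Fréchet mean of the matrices $e^{\varphi(A_i)}$ in the first part. On $\mathcal E$ it equals $\hat C$. On that event also $\|a\|\le r$, because the set $\{e^{-r}I\preceq X\preceq e^rI\}$ is closed and geodesically convex.

Since inversion is an isometry, $a$ is an odd function of the $A_i$. Fréchet means are $1$-Lipschitz for the $1$-Wasserstein distance (Sturm, 2003, Theorem 6.3). Moreover, $|\log X-\log Y|\le\operatorname{dist}(X,Y)$ (Bhatia, 2007, Theorem 6.1.4), and $A\mapsto e^{\varphi(A)}$ is $C$-Lipschitz. Hence $a$ is a $C/\sqrt n$-Lipschitz function of the $A_i$.

Given $a$, the vectors $D_2$ and $D_3$ are independent. By (G1) their covariances are at most $C\sigma^2I/n$. Their common mean is
$$\mu=Z+\mathbb E_B[R(a,B,Z)-R(a,B,0)]+\mu_0(a),\qquad\mu_0(a)=\mathbb E_BR(a,B,0)-\mathbb E_AR(a,A,0).$$
Consequently,
$$\mathbb E[T\mid a]=|\mu|^2,\qquad\operatorname{Var}(T\mid a)\le C\big(\sigma^2|\mu|^2/n+t^2/n^2\big).$$
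Under $H_0$ we have $\mu=0$, and a large $K$ makes the rejection probability at most $0.01$.

Under the alternative, the middle term of $\mu$ has norm at most $\eta\theta$. The function $\mu_0$ is odd and Lipschitz. Thus $\langle\mu_0(a),Z/\theta\rangle$ has mean zero and variance at most $C\sigma^2/n$. If $\theta^2$ is a sufficiently large multiple of $t/n$, then $|\mu|\ge\theta/2$ with probability at least $0.99$. On that event, Chebyshev's inequality gives conditional power at least $0.99$. ∎

### Proof of Proposition 4.2

*Derivatives in the covariances.* Let $(A,A')$ be a centered Gaussian pair with marginal covariances $\Gamma$ and cross-covariance $s\Gamma$. Let $(B,B')$ be an independent pair with parameters $\Gamma'$ and $s'$. Here $s,s'\in[0,1]$, and $\Gamma,\Gamma'$ lie on the segment from $\Gamma_1$ to $\Gamma_2$. By (G3), differentiating an expectation with respect to $\Gamma$ in a direction $\Sigma$ applies the operator
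$$\mathcal L_\Sigma=\tfrac12\big\langle\Sigma,\ \nabla_A^2+\nabla_{A'}^2+2s\nabla_A\nabla_{A'}\big\rangle.$$
Define $\mathcal L'_\Sigma$ in the same way for $(B,B')$.

Call a function *$M$-regular* if its derivatives of orders $2$, $3$ and $4$ satisfy (A.1) with constant $M$. For such a function,
$$|\mathcal L_\Delta\mathcal L'_\Delta f|\le CMp\|\Delta\|_2^2.\tag{C.1}$$
To prove this, expand $\Sigma$ in its eigenbasis in $\mathcal L_\Sigma\mathcal L'_{\Sigma'}f$, and place the eigenvectors in the two Frobenius slots of (A.1). By Lemma A.2(a), the remaining bilinear form has trace norm at most $CMp$. This gives the bound $CMp\|\Sigma\|_1\|\Sigma'\|_\infty$. The bound with the norms exchanged holds by symmetry, and Lemma A.2(b) gives (C.1).

For a function $\psi(\Gamma,\Gamma')$, put
$$\square\psi=\psi(\Gamma_1,\Gamma_1)+\psi(\Gamma_2,\Gamma_2)-\psi(\Gamma_1,\Gamma_2)-\psi(\Gamma_2,\Gamma_1).$$
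This is an average of mixed second derivatives of $\psi$ in the directions $(\Delta,\Delta)$.

*The mean of $U_1$.* Put $\psi_Z(\Gamma,\Gamma')=\mathbb E\rho(A,B,Z)$. Then
$$\mathbb EU_1=2\theta^2+2(\psi_Z-\psi_0)(\Gamma_1,\Gamma_2)-\square\psi_0.$$
The function $\psi_Z$ is even in $Z$, with Hessian bounded by $\eta$. Applying (C.1) to $\rho$, we find an absolute $K_1$ such that
$$\mathbb EU_1\ge\theta^2-K_1p\|\Delta\|_2^2.\tag{C.2}$$

*The mean of $U_2$.* Let $v_Z(\Gamma,\Gamma')$ be the variance of $\kappa(A,B,Z)$ after centering in $A$ and in $B$ separately. The variable $b$ is a signed sum of four uncorrelated terms of this kind. Hence
$$\tfrac14\mathbb EU_2=\square v_0-2(v_Z-v_0)(\Gamma_1,\Gamma_2).$$
Let $H=\nabla_A\nabla_B\kappa(A,B,Z)$, and let $H'$ be the same operator at $(A',B',Z)$. Put
$$\Theta(\Sigma,\Sigma')=\operatorname{tr}(\Sigma H\Sigma'H'^T).$$
The variance $v_Z$ is the mixed difference of $\mathbb E[\kappa(A,B,Z)\kappa(A',B',Z)]$ over the corners $s,s'\in\{0,1\}$. By (G3),
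$$v_Z(\Gamma,\Gamma')=\int_0^1\!\!\int_0^1\mathbb E\,\Theta(\Gamma,\Gamma')\,ds\,ds'.\tag{C.3}$$

For $j\le4$, write $H_j=D^jH[V_1,\dots,V_j]$. We may choose any two Frobenius slots in (A.1). With Lemma A.2(a), this gives
$$\|H_j\|_\infty\le C\prod_l\|V_l\|,\qquad\|H_j\|_2\le C\sqrt p\,|V_1|\prod_{l\ge2}\|V_l\|,\qquad\|H_j\|_1\le Cp\,|V_1||V_2|\prod_{l\ge3}\|V_l\|,$$
for $j\ge0$, $j\ge1$ and $j\ge2$ respectively.

Now differentiate $\Theta$ in $(A,A',B,B',Z)$ by the Leibniz rule. If $V_1$ and $V_2$ fall on the same factor, use the third bound for that factor and the first for the other. If they fall on different factors, use the second bound twice. It follows that
$$\Theta(\Sigma,\Sigma')\ \text{ is }\ Cp\|\Sigma\|_\infty\|\Sigma'\|_\infty\text{-regular}.\tag{C.4}$$
Using only the first bound, we also have
$$|D^2\Theta(\Sigma,\Sigma')[V,W]|\le C\|\Sigma\|_\infty\|\Sigma'\|_1\|V\|\|W\|,\tag{C.5}$$
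and the same holds with the two norms exchanged.

The mixed derivative of (C.3) in the directions $(\Delta,\Delta)$ has integrand
$$\Theta(\Delta,\Delta)+\mathcal L_\Delta\Theta(\Gamma,\Delta)+\mathcal L'_\Delta\Theta(\Delta,\Gamma')+\mathcal L_\Delta\mathcal L'_\Delta\Theta(\Gamma,\Gamma').$$
Both $H$ and $H'$ are within $\eta$ of $-2I$ in operator norm. The first term is therefore at least $(4-4\eta-\eta^2)\|\Delta\|_2^2\ge3\|\Delta\|_2^2$.

For the second term, (C.4) bounds $|\mathcal L_\Sigma\Theta(\Gamma,\Sigma')|$ by $Ct\|\Sigma\|_1\|\Sigma'\|_\infty$. Inequality (C.5) and Lemma A.2(a) bound it by $Ct\|\Sigma\|_\infty\|\Sigma'\|_1$. By Lemma A.2(b), the second term is at most $Ct\|\Delta\|_2^2$ in absolute value. The third term is bounded in the same way. By (C.4) and (C.1), the fourth is at most $Ct^2\|\Delta\|_2^2$ in absolute value.

For small $t_0$ we conclude that $\square v_0\ge2\|\Delta\|_2^2$. The function $v_Z$ is even in $Z$, so (C.4) also gives $|v_Z-v_0|\le Cp\sigma^4\theta^2$. Therefore
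$$\mathbb EU_2\ge8\|\Delta\|_2^2-Ct^2\theta^2/p.\tag{C.6}$$

*The variances.* For a unit $\mathbf u$, put $e(\mathbf u)=\mathbb Ek(\mathbf u,\mathbf X')-\mathbb Ek(\mathbf u,\mathbf Y')$. The Hoeffding decomposition gives
$$\operatorname{Var}U(k)\le C(\zeta_1/n+\zeta_2/n^2).$$
Here $\zeta_1$ bounds the variance of $e$ in either group, and $\zeta_2$ bounds the variances of the doubly centered kernels. By symmetry, we need only estimate $e$ in the first group.

For $U_1$, equation (C.3) gives $\zeta_2\le C\sigma^4d\le Ct^2$. To bound $\nabla e$, move the shift from $0$ to $Z$ and the covariance from $\Gamma_1$ to $\Gamma_2$. Since $\|D^3\kappa[V,\cdot,\cdot]\|_2\le C\sqrt p\,|V|$, we get $|\nabla e|\le C(\theta+\sqrt p\,\|\Delta\|_2)$. By (G1),
$$\operatorname{Var}U_1\le C\Big(\frac{\sigma^2(\theta^2+p\|\Delta\|_2^2)}n+\frac{t^2}{n^2}\Big).\tag{C.7}$$

For $U_2$, the variable $b$ is centered and satisfies $|\nabla b|\le C(|A_1-A_2|+|B_1-B_2|)$. By (G1), $\zeta_2\le\mathbb Eb^4\le Ct^4$. Next fix the unit $(A_1,A_2)$, and put
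$$f(B,Z)=\kappa(A_1,B,Z)-\kappa(A_2,B,Z),\qquad w(\Gamma',Z)=\operatorname{Var}_{B\sim N(0,\Gamma')}f.$$
Then $e=2w(\Gamma_1,0)-2w(\Gamma_2,Z)$. Along the segment joining these two arguments, the derivative of $w$ is
$$\mathbb E_B\langle\nabla_Bf,\Delta\nabla_Bf\rangle+\operatorname{Cov}_B\big(f,\ \langle\Delta,\nabla_B^2f\rangle+2\langle\nabla_Zf,Z\rangle\big).$$
By (G1), the covariance is at most $C\sigma^2|A_1-A_2|(\sqrt p\,\|\Delta\|_2+\theta)$ in absolute value. Its $L^2$ norm in $(A_1,A_2)$ is therefore at most $Ct^{3/2}(\|\Delta\|_2+\theta/\sqrt p)$.

For fixed $B$, the vector $y=\nabla_Bf$ is a centered $C$-Lipschitz function of $(A_1,A_2)$. Its covariance is thus at most $C\sigma^2I$. It follows that $|\mathbb E\langle y,\Delta y\rangle|\le C\sigma^2\sqrt d\,\|\Delta\|_2$. By (G1), $\operatorname{Var}\langle y,\Delta y\rangle\le C\sigma^2\mathbb E|\Delta y|^2\le C\sigma^4\|\Delta\|_2^2$. The first term of the derivative therefore has $L^2$ norm at most $Ct\|\Delta\|_2$. Altogether,
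$$\operatorname{Var}U_2\le C\Big(\frac{t^2(\|\Delta\|_2^2+\theta^2/p)}n+\frac{t^4}{n^2}\Big).\tag{C.8}$$

*Conclusion.* Under $H_0$ both statistics have mean zero. By (C.7) and (C.8), a large $K$ makes the rejection probability at most $0.02$.

Suppose now that $\theta^2\ge K_2(t/n+p\min\{h^2,t^2/n\})$, where $K_2>2K_1$ is a large absolute constant. There are two cases.

If $2K_1p\|\Delta\|_2^2\le\theta^2$, then (C.2) gives $\mathbb EU_1\ge\theta^2/2\ge K_2t/(2n)$. By (C.7), $\operatorname{Var}U_1\le C\theta^4/K_2$.

Otherwise $\|\Delta\|_2^2>\frac{K_2}{2K_1}\min\{h^2,t^2/n\}$. Since $\|\Delta\|_2\le h$, the minimum must equal $t^2/n$. Also $\theta^2/p\le2K_1\|\Delta\|_2^2$. For small $t_0$, inequality (C.6) then gives $\mathbb EU_2\ge4\|\Delta\|_2^2\ge2K_2t^2/(K_1n)$. By (C.8), $\operatorname{Var}U_2\le C\|\Delta\|_2^4/K_2$.

In either case, Chebyshev's inequality shows that the test rejects with probability at least $0.99$ once $K_2$ is large enough. ∎
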